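# Too Still To Be Safe: Stationary Takeovers in the Swarm Contamination Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contamination game, every robot of a swarm repeatedly adopts the majority state, healthy or contaminated, among the robots it observes. A formation is considered strong when each of its members observes many others. We ask how much damage a few contaminated robots can do when nobody moves, updates are synchronous, and all positions are worst case. The answer is governed by the two sensing limitations of the game: the blind zone around each robot, and concealment by other robots.

Let $R$ be the sensing range in robot radii. Assume that $R$ is large and that the radius of the blind zone is at most a fixed fraction $\sigma<1$ of the range. We prove that the least number of contaminated robots that can take over some swarm containing a healthy formation of connectivity $w$ is $\Theta(1+w^2/R)$, for $w$ up to a small multiple of $R$. The largest swarm that $k$ robots can take over has size $\Theta(kR)$ for $k\ge38$, and already for $k\ge6$ if the blind zone has a radius of at least eight robot diameters. Five robots never take over more than a bounded number. For point robots with neither limitation, the two answers are $\Theta(w)$ and $\Theta(k^2)$. Giving these point robots any blind zone lets six of them take over swarms of unbounded size.

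## 1 Introduction

A robot swarm often reaches a collective decision by letting each member follow the majority it sees. The *contamination problem* (Avrahami and Agmon 2019) studies this process when part of the swarm works toward the wrong decision. Its agents are physically limited. They see nothing beyond a distance $S_{max}$, they see nothing within a distance $S_{min}$, and their bodies hide other agents.

Moshe and Agmon (2022) cast the problem as a two-player game and measure a formation by its Weak Point Conquer (WPC) value. If every member of a formation observes $w$ others, this value exceeds $w$. Their attackers travel to the weak points of the formation. They set stationary play aside after an example that ends in a tie.

In this paper we examine the game that remains when all movement is removed. We ask how large a swarm a few motionless agents can conquer, and whether high connectivity protects a formation from them. One might expect their influence to be small, since limited sight gives each of them few agents to influence. We find that the same limitations also help them. An agent that sees few of its peers is easy to convert, and a crowd of such agents can amplify a handful of attackers.

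## 2 Contributions

Let $F(k)$ be the size of the largest stationary swarm that $k$ contaminated agents can take over. Let $K(w)$ be the least number of contaminated agents that can take over a stationary swarm containing a healthy formation whose members each observe at least $w$ other members. Both are extremal over the positions of all agents, and updates are synchronous. We determine the orders of both quantities.

| Sensing model | $F(k)$ | $K(w)$ |
|---|---|---|
| Transparent points, $S_{min}=0$ | $\Theta(k^2)$ | $\Theta(w)$ |
| Transparent points, $S_{min}>0$ | infinite if and only if $k\ge6$ | at most $38$ |
| Opaque discs | $\Theta(kR)$ for $k\ge38$ | $\Theta(1+w^2/R)$ for $w\le cR$ |

The last line is the model of the contamination game. There $D_r$ is the diameter of an agent, $R=2S_{max}/D_r$ is large, $0\le S_{min}\le\sigma S_{max}$ for a fixed $\sigma<1$, and the constants depend on $\sigma$. If $S_{min}\ge8D_r$, the condition $k\ge38$ improves to $k\ge6$. This is best possible, because $F(5)\le7261$ in every model.

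Strength is therefore proportional to connectivity when both sensing limitations are absent, but not in the game itself. A formation of connectivity $\sqrt R$ can fall to a bounded number of motionless attackers. The attack works through poorly connected healthy agents standing near the formation, so it does not concern the formation in isolation. It shows that the WPC value of a formation is no guarantee once more healthy agents are added.

## 3 Related Work

The game, the sensing model and the connectivity factor are taken from Moshe and Agmon (2022). They bound the WPC value of a component and study the distributed formation of dense circles.

On an abstract graph, a set of vertices that takes over under repeated majority voting is called a *dynamic monopoly* (Peleg 1998). The closest result to ours is due to Berger (2001). For voting among the neighbors of a vertex, he constructed arbitrarily large graphs with a dynamic monopoly of 18 vertices when ties preserve the current state, and of 36 vertices under any tie rule. His graphs are not required to come from a sensing model.

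We borrow Berger's basic mechanism. Vertices of high degree are contaminated in alternate rounds, and a small permanently contaminated set eventually fixes them. Lemmas 4 and 8 are adapted from his arguments. The cut counting in Lemma 1 is standard; see Peleg (1998), and Zehmakan (2019) for bounds under other thresholds. The separate treatment of even and odd rounds goes back to Goles and Olivos (1980).

Without concealment, our observation graphs are unit disk graphs or annulus graphs, whose structure was studied by Lichev and Mihaylov (2021). Visibility graphs with a limited range were studied by Çağırıcı and Ağaoğlu (2021). We are not aware of earlier extremal bounds on dynamic monopolies for these classes.

## 4 The Contamination Game Without Movement

A *swarm* is a finite set of agents at fixed positions in the plane. Throughout, $0\le S_{min}<S_{max}$.

**Definition 1.** Two agents *observe* each other if their distance lies strictly between $S_{min}$ and $S_{max}$ and they are not concealed from each other. *Opaque* agents are disjoint discs of diameter $D_r$, and two of them are concealed if the segment between their centers meets a third disc. *Transparent* agents are distinct points and are never concealed.

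We write $R=S_{max}$. For opaque agents the unit of length is the radius of an agent, so $D_r=2$.

Agents that observe each other are *neighbors* in the observation graph, which need not be connected. Let $N[v]$ consist of $v$ and its neighbors, and let $\operatorname{vol}(T)=\sum_{v\in T}\deg v$. As in Moshe and Agmon (2022), an agent counts itself and ties favor the healthy state. Thus the set $C_t$ of agents contaminated in round $t$ evolves by
$$C_{t+1}=\{v:\ |N[v]\cap C_t|>\tfrac12|N[v]|\}.$$
The agents of $C_0$ are called *seeds*. They *take over* the swarm if every agent belongs to $C_t$ for some $t$, and hence for all later $t$.

**Definition 2.** A *$w$-core* is a nonempty set of initially healthy agents, each of which observes at least $w$ other agents of the set.

> **The Stationary Takeover Problem**
> *Instance:* A sensing model and positive integers $k$ and $w$.
> *Objective:* Find the supremum $F(k)$ of the sizes of swarms that are taken over by $k$ seeds. Find the least number $K(w)$ of seeds that take over some swarm containing a $w$-core.

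## 5 Bounding the Influence of the Seeds

In this section, we bound the size and the connectivity of any swarm that is taken over. We then show that five seeds have bounded influence, whatever the observation graph.

### 5.1 Counting Observations

**Lemma 1.** *If $k$ seeds take over a swarm of $n$ agents, then $n\le k+\frac12\operatorname{vol}(C_0)$. If the swarm contains a $w$-core, then $w^2\le4\operatorname{vol}(C_0)$.*

*Proof.* Start from $C_0$ and add the other agents one at a time, in the order of the first round in which they are contaminated. Consider the number of edges leaving the current set. Initially it is at most $\operatorname{vol}(C_0)$.

Just before an agent is first contaminated, it counts itself as healthy. Its contaminated neighbors therefore outnumber its healthy neighbors by at least two, and all of them have already been added. So each addition lowers the number of leaving edges by at least two, which proves the first claim.

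At some step the current set contains exactly $t=\lceil w/2\rceil$ agents of the core. At least $t(w-t+1)\ge w^2/4$ edges then leave it. ∎

**Lemma 2.** *An opaque agent observes at most $2\pi R$ others.*

*Proof.* Suppose that $v$ observes $u$ and $u'$, with $|vu|\le|vu'|$, at an angle $\theta<\pi/2$ from each other. The projection of $u$ onto the line $vu'$ lies on the segment $vu'$. Since $u$ does not conceal $u'$, we have $1<|vu|\sin\theta<R\theta$. Hence any two observed directions differ by more than $1/R$. ∎

Without the two sensing limitations, nearby agents see each other, and this limits the first round.

**Lemma 3.** *For transparent agents with $S_{min}=0$ and $k$ seeds, $\sum_{v\in C_1}|N[v]|\le24k^2$.*

*Proof.* Every $v\in C_1$ satisfies $|N[v]|<2|N[v]\cap C_0|\le2k$. So a clique that meets $C_1$ has fewer than $2k$ agents. For a seed $u$, six sectors of angle $\pi/3$ divide $N[u]$ into cliques, and therefore $|N[u]\cap C_1|\le12k$. It follows that
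$$\sum_{v\in C_1}|N[v]|\le2\sum_{v\in C_1}|N[v]\cap C_0|=2\sum_{u\in C_0}|N[u]\cap C_1|\le24k^2.\qquad∎$$

### 5.2 Impossibility of Large Takeovers by Five Agents

Throughout this subsection, at most five seeds take over the swarm. By Lemma 1, it suffices to bound their degrees. We do so one seed at a time.

**Lemma 4.** *Some seed has degree at most $8$.*

*Proof.* Let $v\in C_t\cap C_{t+1}$ with $t\ge1$. Then both $C_{t-1}$ and $C_t$ contain more than half of $N[v]$, so they intersect. Descending from a round in which all agents are contaminated, we find an agent $u\in C_0\cap C_1$. It satisfies $|N[u]|<2|C_0|\le10$. ∎

Let $e(v)$ and $o(v)$ be the first even round and the first odd round in which $v$ is contaminated. Let $f(v)$ be the smaller of the two and $g(v)$ the larger. For a seed, $e=f=0$ and $g=o$.

For a neighbor $u$ of $v$, put $\alpha(u,v)=1$ if $u$ is contaminated in some round before $f(v)$ whose parity is opposite to that of $f(v)$. Otherwise put $\alpha(u,v)=-1$. Define $\beta(u,v)$ in the same way from $g(v)$. In some order, these two numbers are
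$$\operatorname{sgn}\big(o(v)-e(u)\big)\quad\text{and}\quad\operatorname{sgn}\big(e(v)-o(u)\big).\tag{1}$$
Applying the update rule in rounds $f(v)$ and $g(v)$, and summing over the neighbors $u$ of $v$, gives
$$\sum_u\alpha(u,v)\ge2\quad(v\notin C_0),\qquad\qquad\sum_u\beta(u,v)\ge0\quad(\text{all }v).\tag{2}$$

Draw an *arc* $u\to v$ if both numbers in (1) equal $1$. We use three facts.

- **(i)** If $\alpha(u,v)=1$, then $f(u)<f(v)$. Hence $\alpha(u,v)+\alpha(v,u)\le0$ on every edge.
- **(ii)** An arc $u\to v$ implies $g(u)<g(v)$. On any edge, $g(u)<g(v)$ implies $\beta(u,v)=1$.
- **(iii)** By (1), the sum $\alpha(u,v)+\beta(u,v)$ is $2$ if $u\to v$, is $-2$ if $v\to u$, and is $0$ otherwise. So by (2), an agent that is not a seed has more incoming arcs than outgoing arcs.

**Lemma 5.** *Let $H$ be a nonempty set of at most four seeds, and let $\ell=\operatorname{vol}(C_0\setminus H)$. Then some seed of $H$ has degree at most $5\ell+16$.*

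*Proof.* List $H$ as $h_1,h_2,\dots$ in nondecreasing order of $g$. Let $H_0=\{h_1,h_2\}$, or $H_0=\{h_1\}$ if $|H|=1$. Put $\tau=\max_{h\in H_0}g(h)$. Divide the agents that are not seeds into the set $E$ with $g\le\tau$ and the set $L$ with $g>\tau$. Let $E_1=\{v\in E:h_1\to v\}$, and let $\mu$ be the number of arcs from $E$ to $L$.

By (ii), an arc entering $E$ from outside starts at $h_1$ or in $C_0\setminus H$. Summing (iii) over $E$ gives $|E|\le|E_1|+\ell-\mu$, that is,
$$\mu+|E\setminus E_1|\le\ell.\tag{3}$$

Next, sum the first inequality of (2) over $L$. Edges inside $L$ contribute at most $0$, by (i). Edges from $E$ contribute at most $\mu$, by (ii). Edges from $C_0\setminus H$ contribute at most $\ell$. Setting $\alpha=\beta=0$ for pairs that are not neighbors, we obtain
$$\sum_{v\in L}\Big(2-\sum_{h\in H\setminus H_0}\alpha(h,v)\Big)\le\mu+\ell+\sum_{h\in H_0}\sum_{v\in L}\alpha(h,v).\tag{4}$$

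Let $h\in H_0$ and $v\in L$ be neighbors. For this pair, the two numbers in (1) are $1$ and $-\beta(v,h)$. By (ii), $\beta(h,v)=1$, and so $\alpha(h,v)=-\beta(v,h)$. The second inequality of (2), applied to $h$, now gives
$$\sum_{h\in H_0}\sum_{v\in L}\alpha(h,v)\le\sum_{h\in H_0}\sum_{v\in C_0\cup E}\beta(v,h).$$
On the right, the seeds contribute at most $8$ in total. An agent of $E_1$ contributes $-1$ at $h_1$ and at most $1$ at $h_2$. Any other agent of $E$ contributes at most $2$. By (3), the right side of (4) is thus at most
$$\mu+\ell+8+2|E\setminus E_1|\le3\ell+8.$$

Every term on the left of (4) is nonnegative, since $|H\setminus H_0|\le2$. Call an agent $v$ *early* if $e(v)<o(h_1)$. An early agent of $L$ has $f(v)=e(v)<o(h)$ for all $h\in H$. So $\alpha(h,v)\le0$ for these $h$, and its term is at least $2$. Hence $L$ contains at most $(3\ell+8)/2$ early agents.

No agent of $E_1$ is early, so $E$ contains at most $\ell$ early agents. Also, $h_1$ has at most four neighbors that are seeds. By (2), at least half of the neighbors of $h_1$ are early. Therefore
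$$\deg h_1\le2\Big(\frac{3\ell+8}{2}+\ell+4\Big)=5\ell+16.\qquad∎$$

**Theorem 6.** *In every sensing model, $F(k)\le7261$ for $k\le5$.*

*Proof.* Let $H$ consist of all seeds except the one given by Lemma 4, so that $\ell\le8$. Repeatedly remove from $H$ the seed given by Lemma 5. Each removal raises $\ell$ to at most $6\ell+16$, giving the successive bounds $64$, $400$, $2416$ and $14512$. After at most four removals $H$ is empty, so $\operatorname{vol}(C_0)\le14512$. Lemma 1 completes the proof. ∎

## 6 Placing Agents for a Takeover

We now construct swarms that match the bounds of the previous section. The difficulty is that a seed must observe many agents, each of which observes only a few prescribed others.

### 6.1 Placing Agents in Rows

We place the agents in nine vertical *rows* $A,B,X,Z,P,Q,Y,U,U'$, some of which may be empty. Each agent $v$ has a *height* $y(v)$, measured from a reference point of its row. The following lemma reduces the geometry to a choice of heights.

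**Lemma 7.** *For every $\sigma<1$ there is an $\varepsilon>0$ with the following property. Suppose that $S_{min}\le\sigma R$. Choose heights, distinct within each row, and two positive numbers $\omega,\omega'$, all of absolute value at most $\varepsilon R$. For opaque agents, assume also that $\varepsilon R\ge2$ and that heights in the same row differ by at least $4$. Then the rows can be placed so that the observations between different rows are exactly the following:*

1. *all pairs between $A$ and each of $B,X,Z,Q,U$, between $B$ and $P$, between $Q$ and $Y$, and between $U$ and $U'$;*
2. *the pairs $x\in X$, $z\in Z$ with $|y(x)-y(z)|<\omega$;*
3. *the pairs $p\in P$, $q\in Q$ with $|y(p)-y(q)|<\omega'$;*
4. *the pairs $x\in X$, $v\in B$ with $y(x)>y(v)$.*

*Within a row, opaque agents can observe each other only if they are consecutive and their heights differ by more than $S_{min}$.*

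*Proof.* Assign an anchor to each row:
$$A=(0,0),\quad B=(1,0),\quad X=\big(\tfrac12,-\tfrac{\sqrt3}2\big),\quad Z=\big(-\tfrac12,-\tfrac{\sqrt3}2\big),$$
$$Q=(0.28,\,0.96),\quad P=(1.28,\,0.96),\quad Y=(-0.32,\,1.76),$$
$$U=(-0.96,\,0.28),\quad U'=(-1.96,\,0.28).$$
The eleven pairs of rows listed in the lemma have anchors at distance exactly $1$, with horizontal separation at least $0.28$. Every other pair is at distance at least $1.2$. In particular, no anchor lies inside the segment of a listed pair.

Take a small $\delta>0$. Lower $P$ and $Q$ by $\delta$, and move $A$ by $\delta^2$ toward $X$. Then move $Y$, $U$ and $U'$ toward $Q$, $A$ and $U$, respectively and in this order, until these three distances equal $1-\delta$. The pairs $XZ$, $PQ$ and $BX$ remain at distance $1$. For small $\delta$, the eight pairs of item 1 are now at distances in $(\sigma,1)$. Here we use that the direction from $A$ to $X$ makes an angle of $60^\circ$ with the directions to $B$ and to $Z$.

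By continuity, we can fix $\delta$ and then $\varepsilon$ so that the following statements hold for all points within $2\varepsilon$ of the anchors.

- Unlisted pairs are more than $1$ apart, listed pairs are more than $\sigma$ apart, and the pairs of item 1 are less than $1$ apart.
- A segment joining a listed pair has horizontal extent greater than a quarter of its length.
- Such a segment stays at distance more than $\varepsilon$ from the $2\varepsilon$-discs around the other seven anchors.

Scale the anchors by $R$, and put each agent at its height on the vertical line through its anchor. Shift row $Z$ horizontally until its line is at distance $\sqrt{R^2-\omega^2}$ from that of $X$. Shift row $Q$ until its line is at distance $\sqrt{R^2-\omega'^2}$ from that of $P$. Each shift is at most $\varepsilon R$, so every agent lies within $2\varepsilon R$ of its anchor.

The distance conditions now give items 1–3. The lines of $B$ and $X$ are $R/2$ apart. So two of their agents are within range exactly when their vertical distance $\frac{\sqrt3}2R+y(v)-y(x)$ is less than $\frac{\sqrt3}2R$. This gives item 4.

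It remains to check concealment for opaque agents. Consider a segment between agents of a listed pair of rows. Agents of other rows are more than $\varepsilon R\ge2$ away from it. Another agent in the row of an endpoint is at vertical distance at least $4$ from that endpoint. Its distance from the line of the segment therefore exceeds $4\cdot\frac14=1$. So the segment is unobstructed. Finally, two nonconsecutive agents of one row are concealed by any agent between them. ∎

We give all heights, as well as $\omega$ and $\omega'$, in multiples of a unit $\lambda$. For opaque agents we take $\lambda=4$. For transparent agents with $S_{min}>0$, we take $\sigma=S_{min}/R$ and choose $\lambda$ so small that Lemma 7 applies and every row is shorter than $S_{min}$. Transparent agents of the same row then do not observe each other.

Call an agent *held* if it is contaminated in all sufficiently late rounds. The seeds take over once every agent is shown to be held.

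**Lemma 8** (after Berger 2001). *Suppose that $C_0\subseteq C_2$. An agent is held if it is contaminated in two consecutive rounds. It is also held if it is contaminated in some round and at least half of its neighbors are held.*

*Proof.* The update rule is monotone, so $C_t\subseteq C_{t+2}$ for all $t$. This gives the first claim. In the second case, the agent is contaminated in some round after its held neighbors have settled. From then on, it forms with them a strict majority of its own closed neighborhood. ∎

### 6.2 A Takeover by Six Agents

**Lemma 9.** *Let $n\ge22$. Six seeds take over a connected swarm of exactly $n$ agents in each of the following cases:*

- *the agents are opaque, $8D_r\le S_{min}\le\sigma R$, and $n\le\varepsilon R/8$;*
- *the agents are transparent and $S_{min}>0$.*

*Proof.* Write $n=12m-2+r$ with $m\ge2$ and $0\le r\le11$. Use the following rows, with $\omega=6$ and $\omega'=2$.

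| Row | Agents | Heights |
|---|---|---|
| $A$ | two | $0,1$ |
| $B$ | three | $1,2,3$ |
| $X$ | $x_i$ for $0\le i\le4m+1$ | $3i+\frac12$ |
| $Z$ | $z_j$ for $0\le j\le3m$ | $4j$ |
| $P$ | $p_i$ for $0\le i<4(m-2)+r$ | $i$ |
| $Q$ | $q_j$ for $0\le j<m-2$ | $4j+\frac32$ |

There are $n$ agents, and all heights are at most $2n$, so Lemma 7 applies. In the opaque case, consecutive agents of a row are at most $16=8D_r$ apart. Hence, in both cases, there are no observations within a row.

Row $A$ observes all of $B,X,Z,Q$. Row $B$ observes all of $P$, and all of $X$ except $x_0$. Each agent of $Q$ observes four agents of $P$, and each agent of $P$ observes at most one agent of $Q$. Finally,
$$x_i\text{ observes }z_j\iff-6\le3i-4j\le5.$$
This last rule has the following consequences.

- Each $z_j$ with $j\ge1$ observes four agents of $X$, while $z_0$ observes only $x_0$ and $x_1$.
- Each $x_i$ observes between one and three agents of $Z$, and $x_0$ observes exactly $z_0$ and $z_1$.
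- For $2\le j\le3m$, some $x_i$ with $i\ge1$ observes exactly $z_{j-2},z_{j-1},z_j$ in $Z$. Indeed, choose $i$ with $4j-6\le3i\le4j-3$.

The seeds are $C_0=A\cup B\cup\{z_0\}$. Each line of the next table shows that the named agents are contaminated in the named round. It gives a lower bound on the contaminated agents in their closed neighborhood in the previous round, and an upper bound on the others.

| Round | Agent | Contaminated | Others |
|---|---|---|---|
| 1 | $x_0$, $z_0$, or in $P$ | $3$ | $2$ |
| 1 | $x_i$, $i\ge1$ | $5$ | $4$ |
| 2 | $z_0$ | $3$ | $2$ |
| 2 | $z_j$ with $j\ge1$, or in $Q$ | $4$ | $3$ |
| 2 | in $B$ | $4m+1$ | $3$ |
| 2 | in $A$ | $4m+3$ | $4m+2$ |
| 3 | in $A$ | $4m+3$ | $4m+2$ |

To verify the last two lines, note that the closed neighborhood of an agent of $A$ has three parts. The first is $X$, with $4m+2$ agents. The second consists of the agent itself, $B$, $Z\setminus\{z_0\}$ and $Q$, with $1+3+3m+(m-2)=4m+2$ agents. The third is $z_0$, which breaks the tie in both rounds.

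Thus $C_0\subseteq C_2$, every agent is contaminated in some round, and $A\cup\{z_0\}$ is held. We now apply Lemma 8 repeatedly.

The agent $x_0$ has three held neighbors out of four, so it is held. An agent $z_j$ with $j\ge1$ has six neighbors, two of them in $A$. It is therefore held as soon as one of its neighbors in $X$ is held. In particular, $z_1$ is held.

Suppose that $z_{j-2}$ and $z_{j-1}$ are held. An agent $x_i$ observing $z_{j-2},z_{j-1},z_j$ then has at least four held neighbors out of eight. So it is held, and so is $z_j$. By induction, all of $Z$ is held.

Every $x_i$ now has at least three held neighbors and at most three others, so $X$ is held. An agent of $B$ has $4m+3$ held neighbors in $A\cup X$, and $4m-8+r\le4m+3$ neighbors in $P$. Hence $B$ is held. Then $P$ is held, and finally $Q$. ∎

### 6.3 Conquering a Highly Connected Formation

The second construction spends more seeds. In return, it tolerates observations between consecutive agents of a row, so opaque agents need no blind zone. It also has observations to spare, which we direct at a core.

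**Lemma 10.** *Let $8\le b\le w$ and $M\ge16w^2/b$ be integers. Then $3b+14$ seeds take over a connected swarm of more than $M$ agents that contains a $w$-core, in each of the following cases:*

- *the agents are opaque, $0\le S_{min}\le\sigma R$, and $M\le\varepsilon R/8$;*
- *the agents are transparent and $S_{min}>0$.*

*Proof.* Put
$$d=b+9,\qquad\kappa=\Big\lceil\frac{w+b+9}{b-4}\Big\rceil,\qquad\Delta=\kappa(b-4)\ge w+b+9.$$
Use the following rows, with $\omega=d/2$ and $\omega'=\Delta/2$.

| Row | Agents | Heights |
|---|---|---|
| $A$, $U'$ | $b+5$ each | $1,\dots,b+5$ |
| $B$ | $b$ | $-1,\dots,-b$ |
| $U$ | four | $1,\dots,4$ |
| $X$ | $x_i$ for $1\le i\le M+w+b$ | $i$ |
| $Z$ | $z_j$ for $1\le j\le M$ | $j+\frac{d-1}2$ |
| $P$ | $p_i$ for $1\le i\le\kappa(w-1)+\Delta$ | $i$ |
| $Q$ | $q_j$ for $0\le j<w$ | $\kappa j+\frac{\Delta+1}2$ |
| $Y$ | $w$ | $1,\dots,w$ |

Since $\kappa\le(2w+3b+18)/b\le8w/b$, we have $|P|\le2\kappa w\le M$. All heights, and $\omega$ and $\omega'$, are at most $2M$ in absolute value. So Lemma 7 applies.

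Row $B$ observes all of $X$. The agent $z_j$ observes exactly $x_j,\dots,x_{j+d-1}$ in $X$, and these agents exist because $w\ge8$. Each agent of $Q$ observes $\Delta$ agents of $P$, and each agent of $P$ observes at most $b-4$ agents of $Q$. Every agent has at most two neighbors in its own row. The rows $Q$ and $Y$ observe each other completely, so $Q\cup Y$ is a $w$-core.

The seeds are $C_0=A\cup B\cup U\cup U'$. The set $U\cup U'$ stays contaminated forever. Indeed, $U'$ observes nothing outside it, and an agent of $U$ counts itself and $b+5$ agents of $U'$ against at most $b+5$ agents of $A$. The first rounds are as follows, in the format of the previous proof.

| Round | Row | Contaminated | Others |
|---|---|---|---|
| 1 | $X$ | $2b+5$ | $b+12$ |
| 1 | $P$ | $b$ | $b-1$ |
| 2 | $Z$ | $b+9$ | $b+8$ |
| 2 | $Q$ | $\Delta$ | $w+b+8$ |
| 2 | $B$ | $M+w+b$ | $b+8$ |
| 2 | $A$ | $M+w+b+4$ | $M+w+b+3$ |
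| 3 | $A$ | $M+w+b+5$ | $M+w+b$ |
| 3 | $Y$ | $w$ | $3$ |

Thus $C_0\subseteq C_2$, every agent is contaminated in some round, and $A$ is held. Lemma 8 gives two implications.

- If every $z_j$ with $j\le i-3$ is held, then $x_i$ is held. It has $b+5$ held neighbors in $A$, and at most $b+3+2$ neighbors that are not known to be held.
- If $x_j,x_{j+1},x_{j+2}$ are held, then $z_j$ is held. It has $b+8$ held neighbors and at most $(d-3)+2=b+8$ others.

Starting from $x_1,x_2,x_3$, these implications show that all of $X\cup Z$ is held. Next, $B$ is held because $|X|\ge|P|+2$. Then $P$ is held because $b\ge(b-4)+2$, and $Q$ is held because $\Delta\ge w+2$. Finally, $Y$ is held because $w\ge2$. ∎

### 6.4 Tight Bounds

We can now answer both questions for the sensing model of the contamination game.

**Theorem 11.** *For every $\sigma<1$ there are constants $c,C,R_0>0$ such that the following holds for opaque agents with $R\ge R_0$ and $0\le S_{min}\le\sigma S_{max}$.*

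1. *For $k\ge38$, and for $k\ge6$ if $S_{min}\ge8D_r$,*
$$c\,kR\le F(k)\le k(1+\pi R).$$
2. *For $1\le w\le cR$,*
$$\max\Big\{1,\frac{w^2}{8\pi R}\Big\}\le K(w)\le38+C\,\frac{w^2}{R}.$$

*Proof.* By Lemma 2, $\operatorname{vol}(C_0)\le2\pi kR$. Lemma 1 then gives the upper bound on $F$ and the lower bound on $K$.

Let $M=\lfloor\varepsilon R/8\rfloor$, and choose $R_0$ so that $M\ge128$. By Lemma 10 with $b=w=8$, a group of $38$ seeds takes over more than $M$ agents. If $S_{min}\ge8D_r$, then by Lemma 9 a group of six seeds takes over $M$ agents. Place $\lfloor k/38\rfloor$ or $\lfloor k/6\rfloor$ such swarms far apart. Place the remaining seeds in isolation, where they stay contaminated. This proves the lower bound on $F$.

For $w\le8$, the same application of Lemma 10 gives $K(w)\le38$. For $8\le w\le M/16$, apply Lemma 10 with $b=\max\{8,\lceil16w^2/M\rceil\}$, which is at most $w$. It uses $3b+14\le38+48w^2/M$ seeds. ∎

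The last theorem separates the effect of the blind zone from that of concealment.

**Theorem 12.** *The following holds for transparent agents.*

1. *If $S_{min}>0$, then $F(k)=\infty$ if and only if $k\ge6$, and $K(w)\le38$ for every $w$.*
2. *If $S_{min}=0$, then $k^2/4\le F(k)\le24k^2$ and $w/10\le K(w)\le w+3$.*

*Proof.* Part 1 follows from Theorem 6, Lemma 9, and Lemma 10 with $b=8$. Any additional seeds are placed in isolation.

For part 2, suppose that $k$ seeds take over $n$ agents. Then $C_1$, regarded as a set of seeds, takes over as well. Lemmas 1 and 3 give
$$n\le\sum_{v\in C_1}|N[v]|\le24k^2.$$
Suppose that the swarm contains a $w$-core with $w\ge2k$. The core is disjoint from $C_1$, so the same two lemmas give $w^2\le96k^2$. Hence every $w$-core has $w\le10k$.

For the matching construction, form blocks $j=0,1,\dots$ of sizes $n_j=k-2j$, for as long as this number is positive. Fix $0<\eta<R/(2k)$. Place agent $i$ of block $j$, for $1\le i\le n_j$, on a line at coordinate $j(R+\eta/2)+i\eta$.

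Each block is a clique. Agent $i'$ of block $j$ observes agent $i$ of block $j+1$ exactly when $i'>i$, and there are no other observations. Take block $0$ as the seeds. Each of them counts $k$ seeds and fewer than $k$ other agents, so they stay contaminated.

For $j\ge1$, agent $i$ of block $j$ has $(i-1)+(n_j+2-i)=n_j+1$ neighbors on its left. It has at most $(n_j-i)+(i-1)=n_j-1$ neighbors on its right. The agents therefore become permanently contaminated from left to right. There are at least $k^2/4$ of them. When $k=w+3$, block $1$ is a $w$-core. ∎

## 7 Conclusions and Future Work

We studied the contamination game with synchronous updates, worst-case positions and no movement. For transparent agents without a blind zone, a formation can be conquered only by a number of attackers proportional to its connectivity. For opaque agents, in the range of Theorem 11, that number drops to $\Theta(1+w^2/R)$. A defender should therefore be concerned with poorly connected healthy agents as well as with the attackers, since the former can carry the attack.

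Several questions remain. For opaque agents with $S_{min}<8D_r$, the least $k$ for which $F(k)$ grows with $R$ lies between $6$ and $38$, and we have not determined it. The leading constants in Theorem 11 are also open. Finally, our constructions place some pairs of agents very close to the limit of their sensing range. We make no claim about positional noise or moving defenders, and it would be useful to know how much of either is needed to prevent these takeovers.
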